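# Classification of Linear Differential-Algebraic Equations via Their Lattices of Invariant Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The invariant subspaces of a real linear differential-algebraic equation (DAE) $E\dot x=Hx$ form a lattice under inclusion. We determine what this lattice, given only as an abstract ordered set, remembers about the DAE. Suppose that $sE-H$ has at least two Kronecker column indices, not all zero. Then every isomorphism onto the lattice of another DAE is induced by a linear map, and the lattice determines the DAE up to internal equivalence and a substitution $x(t)\mapsto e^{\beta t}x(\alpha t)$. In the remaining cases only discrete data survive, and we give a complete list of invariants. We also prove that the abstract lattice of controllability subspaces determines the column indices if there are at least three of them, and otherwise determines only their number.

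## 1. Introduction

We study linear DAEs
$$\Delta:\quad E\dot x=Hx,\qquad E,H\in\mathbb R^{l\times n},\tag{1.1}$$
written $\Delta=(E,H)$, with no assumption on the pencil $sE-H$. A subspace $\mathscr M\subseteq\mathbb R^n$ is *invariant* if through each of its points there is a solution that stays in $\mathscr M$. Invariant subspaces form a lattice $\mathrm{Inv}(\Delta)$ with a largest element $\mathscr M^*$. The controlled invariant subspaces of a control system
$$\dot z=Az+Bu,\tag{1.2}$$
on which geometric control theory is built [13], are a special case.

Chen and Respondek [4] introduced internal equivalence of DAEs. They proved that two DAEs are internally equivalent exactly when a linear isomorphism between their spaces $\mathscr M^*$ matches their trajectories. We ask whether the geometry alone is enough: *if we know only which invariant subspaces are contained in which, can we recover the internal equivalence class?* No map between the state spaces, no dimensions and no topology are given.

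For an ordinary differential equation (ODE) the answer is negative. Its lattice was described by Brickman and Fillmore [3]. Over $\mathbb C$, it determines the sizes of the Jordan blocks of each eigenvalue but not the eigenvalues themselves [7, Chapter 16]. Isomorphisms and automorphisms of such lattices are studied in [1, 10, 2]. These works concern lattices of submodules, which are modular, whereas the lattice of an underdetermined DAE is almost never modular (Proposition 4.2). For control systems, the individual subspaces have well-known polynomial descriptions [6, 8], and Warren and Eckberg [12] obtained the possible dimensions of controllability subspaces from the controllability indices. To our knowledge, recovering a system from the order relation has not been considered.

Our first aim is to show that two free variables change the answer. Unless all column indices vanish, the lattice then determines these indices and the *values* of the finite eigenvalues, up to one common real affine map. Our second aim is to decide, for any two real linear DAEs, whether their lattices are isomorphic. Our third aim is to do the same for controllability subspaces, where the threshold is three free variables.

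Section 2 fixes the notation. Sections 3, 4 and 5 state the three results, Section 6 proves them, and Section 7 concludes. The Appendix collects the classical facts that we use.

## 2. Preliminaries

| Notation | Meaning |
|---|---|
| $\langle x,y,\dots\rangle$ | the real span of $x,y,\dots$ |
| $\mathbb R[s]_{\le k}$, $\mathbb R[s]_{<k}$ | the polynomials of degree at most $k$, less than $k$ |
| $\mathrm{Sub}\,N$, $\mathrm{len}\,N$ | the submodule lattice and the composition length of a module $N$ |
| $\mathrm{soc}\,N$ | the sum of the simple submodules of $N$ |
| $[W,W']$, $W\vee W'$ | an interval and a join in a lattice |

An *isomorphism* of lattices is a bijection that preserves order in both directions. An *atom* is a minimal nonzero element. The *length* of a lattice is the number of steps in a longest chain. The lattice is *graded* if all maximal chains have this length.

We recall the following from [4, Sections 2, 5 and 6]. A subspace $\mathscr M$ is invariant if and only if $H\mathscr M\subseteq E\mathscr M$. Two DAEs are *ex-equivalent* if $\tilde E=QES^{-1}$ and $\tilde H=QHS^{-1}$ with $Q,S$ invertible. Let $\Delta^*$ be the restriction of $\Delta$ to $\mathscr M^*$ with redundant equations removed. Then $\Delta$ and $\tilde\Delta$ are *internally equivalent* if $\Delta^*$ and $\tilde\Delta^*$ are ex-equivalent.

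The matrix $E$ of $\Delta^*$ is onto. By the Kronecker canonical form, $\Delta^*$ is therefore ex-equivalent to
$$\dot x_{i,j}=x_{i,j+1}\quad(1\le i\le m,\ 0\le j<\varepsilon_i),\qquad \dot w=Jw,\tag{2.1}$$
in the variables $x_{i,0},\dots,x_{i,\varepsilon_i}$ and $w$. The list $\varepsilon=(\varepsilon_1\ge\dots\ge\varepsilon_m\ge 0)$ consists of the column indices of $sE-H$, and the matrix $J$ may be void. The list $\varepsilon$ and the similarity class of $J$ are complete invariants of internal equivalence.

We put $|\varepsilon|=\sum\varepsilon_i$. We call $m$ the *number of inputs* of $\Delta$, since it is the number of inputs of any explicitation of $\Delta^*$ in the sense of [4]. Objects attached to $\tilde\Delta$ carry a tilde.

**Remark 2.1.** For real $\alpha\ne0$ and $\beta$, let $\Delta^{\alpha,\beta}=(E,\alpha H+\beta E)$. Its solutions are the functions $e^{\beta t}x(\alpha t)$, where $x$ solves $\Delta$, and its invariants are $\varepsilon$ and $\alpha J+\beta I$. Clearly $\mathrm{Inv}(\Delta^{\alpha,\beta})=\mathrm{Inv}(\Delta)=\mathrm{Inv}(\Delta^*)$. So the lattice can at best determine $\Delta$ up to internal equivalence and these two parameters.

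## 3. Rigidity of DAEs with at least two inputs

**Theorem 3.1 (rigidity).** *Let $\Delta$ have $m\ge2$ inputs and $\dim\mathscr M^*\ge3$. Let $\tilde\Delta$ be any real linear DAE and let $\Phi:\mathrm{Inv}(\Delta)\to\mathrm{Inv}(\tilde\Delta)$ be an isomorphism.*

*(i) There is a linear isomorphism $S:\mathscr M^*\to\tilde{\mathscr M}^*$, unique up to a scalar factor, such that $\Phi(\mathscr M)=S\mathscr M$ for all $\mathscr M\in\mathrm{Inv}(\Delta)$.*

*(ii) If $|\varepsilon|>0$, there are real $\alpha\ne0$ and $\beta$ such that $S$ is the coordinate change of an ex-equivalence from $(\Delta^{\alpha,\beta})^*$ to $\tilde\Delta^*$. Thus the solutions of $\tilde\Delta$ are exactly the functions $e^{\beta t}Sx(\alpha t)$, where $x$ solves $\Delta$.*

We prove this in Section 6.2. The conditions $m\ge2$ and $|\varepsilon|>0$ already imply $\dim\mathscr M^*\ge3$.

**Corollary 3.2 (control systems).** *Let $\operatorname{rank}B\ge2$ and $A\,\mathrm{Im}\,B\not\subseteq\mathrm{Im}\,B$. Every isomorphism from the lattice of controlled invariant subspaces of $(A,B)$ onto that of a real pair $(\tilde A,\tilde B)$ is induced by a linear isomorphism $S$, and*
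$$\mathrm{Im}\,\tilde B=S\,\mathrm{Im}\,B,\qquad \tilde A=S(\alpha A+\beta I+BF)S^{-1}$$
*for some $\alpha\neq0$, $\beta$ and $F$.*

*Proof.* Choose $E$ onto with $\ker E=\mathrm{Im}\,B$ and put $H=EA$. Do the same for $(\tilde A,\tilde B)$. Then $H\mathscr M\subseteq E\mathscr M$ means $A\mathscr M\subseteq\mathscr M+\mathrm{Im}\,B$. We have $m=\operatorname{rank}B$, and $H\ker E\ne0$ gives $|\varepsilon|>0$ by (2.1). Theorem 3.1 yields $\tilde ES=QE$ and $\tilde E\tilde AS=QE(\alpha A+\beta I)$. Hence $\ker\tilde E=S\,\mathrm{Im}\,B$, and $\tilde AS-S(\alpha A+\beta I)$ takes values in this space. ∎

**Remark 3.3.** The hypothesis $m\ge2$ cannot be weakened to $m\geq 1$. If $m=1$ and $|\varepsilon|>0$, the lattice has more than continuum many automorphisms (Section 6.4, Step 3), so they are not all linear.

## 4. Classification of the lattices

A few underdetermined DAEs have the same lattice as an ODE.

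**Definition 4.1.** A DAE with $m\ge1$ is *exceptional* in each of the following cases:

- (E1) $|\varepsilon|=0$ and $J$ is scalar or void;
- (E2) $\varepsilon=(0)$ and the minimal polynomial of $J$ is an irreducible quadratic;
- (E3) $\varepsilon=(1)$ and $J$ is void.

**Proposition 4.2 (modularity).** *The lattice $\mathrm{Inv}(\Delta)$ is modular if and only if $m=0$ or $\Delta$ is exceptional. In cases (E1), (E2), (E3) it is isomorphic to the lattice of all subspaces of, respectively, $\mathbb R^k$, $\mathbb C^{(k+1)/2}$, $\mathbb R^2$, where $k=\dim\mathscr M^*$.*

The proof is in Section 6.3. For the purpose of classification, an exceptional DAE can therefore be replaced by $\dot x=0$ or by the real form of $\dot z=iz$.

**Definition 4.3.** For a monic irreducible $p\in\mathbb R[s]$, let $\rho_J(p)$ be the nonincreasing list of the exponents of the elementary divisors $p^k$ of $J$. We write $J\approx_r\tilde J$ if there is a bijection $p\mapsto\tilde p$ between the irreducible factors of the two characteristic polynomials such that

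- $\rho_J(p)=\rho_{\tilde J}(\tilde p)$ for all $p$, and
- $\deg p=\deg\tilde p$ whenever this list has at least $r$ entries.

Thus $\approx_1$ means equality of the real Jordan structures, regardless of the values of the eigenvalues. The relations $\approx_2$ and $\approx_3$ also allow a real eigenvalue with few blocks to be exchanged for a complex pair.

**Theorem 4.4 (classification).** *Let $\Delta$ and $\tilde\Delta$ be nonexceptional. Then $\mathrm{Inv}(\Delta)\cong\mathrm{Inv}(\tilde\Delta)$ if and only if $\varepsilon=\tilde\varepsilon$ (in particular $m=\tilde m$) and the applicable condition below holds.*

| Column indices | Condition |
|---|---|
| $m\ge2$, not all zero | $\tilde J$ is similar to $\alpha J+\beta I$ for some real $\alpha\ne0$, $\beta$ |
| $m\ge2$, all zero | $J\approx_1\tilde J$ |
| $m=1$, $\varepsilon_1>0$ | $J\approx_1\tilde J$ |
| $m=1$, $\varepsilon_1=0$ | $J\approx_2\tilde J$ |
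| $m=0$ | $J\approx_3\tilde J$ |

The proof is in Section 6.4. The last row belongs to the classical theory of submodule lattices and is included for completeness.

**Example 4.5.** For $\lambda\ne0,1$, take the DAE
$$\dot z=u,\qquad\dot w=\operatorname{diag}(0,1,\lambda)\,w,\qquad (z,u,w)\in\mathbb R^m\times\mathbb R^m\times\mathbb R^3.$$
If $m\le1$, all values of $\lambda$ give isomorphic lattices. If $m\ge2$, the values $\lambda$ and $\mu$ give isomorphic lattices exactly when
$$\mu\in\Big\{\lambda,\ 1-\lambda,\ \tfrac1\lambda,\ \tfrac1{1-\lambda},\ \tfrac{\lambda-1}{\lambda},\ \tfrac{\lambda}{\lambda-1}\Big\}.$$

## 5. Controllability subspaces

An invariant subspace $\mathscr M$ is a *controllability subspace* if any two of its points are joined by a solution lying in $\mathscr M$. Equivalently, $J$ is void in the form (2.1) of the restriction of $\Delta$ to $\mathscr M$. These subspaces form a lattice $\mathrm{Con}(\Delta)$. Its largest element $\mathscr R^*$ is given in (2.1) by $w=0$.

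**Theorem 5.1.** *Let $\Delta$ have $m$ inputs and let $\tilde\Delta$ be any real linear DAE.*

*(i) If $m\le2$, then $\mathrm{Con}(\Delta)\cong\mathrm{Con}(\tilde\Delta)$ if and only if $m=\tilde m$.*

*(ii) If $m\ge3$, then $\mathrm{Con}(\Delta)\cong\mathrm{Con}(\tilde\Delta)$ if and only if $\varepsilon=\tilde\varepsilon$. Moreover, every isomorphism is induced by a linear isomorphism $\mathscr R^*\to\tilde{\mathscr R}^*$.*

The proof is in Section 6.5. For the DAE in the proof of Corollary 3.2, the numbers $\varepsilon_i+1$ are the controllability indices of $(A,B)$. So if $\operatorname{rank}B\ge3$, the inclusions among controllability subspaces determine these indices.

## 6. Proofs of the results

### 6.1. A dual description

We replace $\Delta$ by $\Delta^*$, so that $E$ is onto. Let $V$ be the dual of the state space, put $D=\mathrm{Im}\,E^\top$, and define $\partial:D\to V$ by $\partial(E^\top y)=H^\top y$. Call a subspace $W\subseteq V$ *closed* if
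$$\partial(W\cap D)\subseteq W.$$
The condition $H\mathscr M\subseteq E\mathscr M$ says that $E^\top y\in\mathscr M^\perp$ implies $H^\top y\in\mathscr M^\perp$. Hence $\mathscr M\mapsto\mathscr M^\perp$ is an order-reversing bijection from $\mathrm{Inv}(\Delta)$ onto the lattice $\mathcal C$ of closed subspaces. Meets in $\mathcal C$ are intersections.

Every triple $(V,D,\partial)$ arises from a DAE in this way, and isomorphism of triples is ex-equivalence. Identifying the coordinate $x_{i,j}$ of (2.1) with $s^je_i$ gives the normal form
$$V=\bigoplus_{i=1}^m\mathbb R[s]_{\le\varepsilon_i}e_i\oplus N,\qquad D=\bigoplus_{i=1}^m\mathbb R[s]_{<\varepsilon_i}e_i\oplus N,\qquad\partial d=sd.\tag{6.1}$$
Here $N$ is the finite-dimensional $\mathbb R[s]$-module on which $s$ acts as $J^\top$. Note that $m=\dim V/D$, and that $|\varepsilon|=0$ if and only if $\partial D\subseteq D$.

Subspaces of dimensions 1, 2, 3 will be called *points*, *lines*, *planes*. A subspace is *free* if it meets $D$ only in $0$. We use the following elementary facts.

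**(F1)** Free subspaces are closed. The closed subspaces contained in $D$ are the submodules of $N$. The sum of such a submodule and a closed subspace is closed.

**(F2)** Consequently, the atoms of $\mathcal C$ are the free points and the simple submodules of $N$. The latter have dimension 1 or 2.

**(F3)** A closed $W$ gives triples $(W,W\cap D,\partial)$ and $(V/W,(D+W)/W,\partial)$, with lattices $[0,W]$ and $[W,V]$. If $W=\mathscr M^\perp$, the second is the triple of the restriction of $\Delta$ to $\mathscr M$.

**(F4)** The lattice $\mathcal C$ has a chain of length $m+|\varepsilon|+\mathrm{len}\,N$. Indeed, take a composition series of $N$ and then, for each $i$, adjoin $s^{\varepsilon_i}e_i,\dots,se_i,e_i$ one at a time. In particular, if a closed $W$ contains no two-dimensional atom, then $[0,W]$ has length $\dim W$.

**(F5)** A real vector space is not a finite union of proper subspaces. In particular, an endomorphism of a finite-dimensional space is scalar if all vectors outside some proper subspace are eigenvectors.

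### 6.2. Proof of Theorem 3.1

We need three lemmas. The first carries out von Staudt's construction using only lines in general position. This idea also underlies the generic fundamental theorem of projective geometry of Kollár, Lieblich, Olsson and Sawin [9, Section 2.1].

**Lemma 6.1.** *Let $\Pi\subseteq V$ be a plane with $\dim(\Pi\cap D)\le1$. Let $f$ send the free points and free lines of $\Pi$ to points and lines, respectively, of a real vector space, so that $a\subset\ell\iff f(a)\subset f(\ell)$. Then $f$ is induced by an injective linear map on $\Pi$.*

*Proof.* The incidence condition makes $f$ injective on points and on lines. A harmonic quadruple on a free line $\ell$ is cut out by a complete quadrangle with vertices off $\ell$. After a translation of the affine plane complementary to $\ell$, none of its six sides passes through $\Pi\cap D$, so all are free. The image is then a complete quadrangle with vertices off $f(\ell)$, and it cuts out the image quadruple. So $f$ preserves harmonic quadruples on $\ell$, and by (A1) of the Appendix it is induced on $\ell$ by a linear isomorphism.

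Take distinct free lines $\ell_1,\ell_2$ and scale the two linear maps so that they agree on $\ell_1\cap\ell_2$. They define a linear map $L$ on $\Pi$, which is injective because $f(\ell_1)\ne f(\ell_2)$. A free line $\ell$ avoiding $\ell_1\cap\ell_2$ meets $\ell_1\cup\ell_2$ in two points, so $f(\ell)=L\ell$. Every free point off $\ell_1\cup\ell_2$ is the intersection of two such lines. Hence $L$ induces $f$ on all free points, and so on all free lines. ∎

**Lemma 6.2.** *Let $\mathbb K\supseteq\mathbb R$ be a field. Let $y_1,y_2,x,x',\delta$ be vectors of a $\mathbb K$-space, with $y_1,y_2,x$ independent over $\mathbb K$. If*
$$\delta\wedge(x+w)\wedge(x'+w')=0$$
*for all $(w,w')$ in a dense subset of $\langle y_1,y_2\rangle^2$, then $\delta=0$.*

*Proof.* The left side is polynomial in $(w,w')$, so it vanishes identically. Its bilinear part gives $\delta\wedge y_1\wedge y_2=0$, so $\delta=c_1y_1+c_2y_2$. Its part linear in $w'$ alone gives $\delta\wedge x\wedge y_i=0$ for $i=1,2$, so $c_1=c_2=0$. ∎

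**Lemma 6.3.** *Suppose that $(V,D,\partial)$ and $(V,\tilde D,\tilde\partial)$ have the same closed subspaces and that $\partial$ is not a scalar multiple of the inclusion. Then $\tilde D=D$. If moreover $\partial D\not\subseteq D$, then $\tilde\partial=\alpha\partial+\beta I$ with $\alpha\neq0$.*

*Proof.* The nonclosed points are the points of $D$ not spanned by eigenvectors of $\partial$. The eigenvectors lie in finitely many proper subspaces of $D$, so by (F5) the nonclosed points span $D$. Since such points exist, $\tilde\partial$ is not scalar either, and they also span $\tilde D$.

Let $\pi:V\to V/D$ be the projection and suppose that $\pi\partial d\ne0$. Then $\langle d,\partial d\rangle$ is closed and $\langle d\rangle$ is not, so
$$\tilde\partial d=\alpha_d\,\partial d+\beta_d\,d,\qquad\alpha_d\ne0.\tag{6.2}$$
By symmetry, $\pi\partial$ and $\pi\tilde\partial$ have the same kernel $D_1\ne D$, and by (6.2) they are proportional at every vector. Hence $\pi\tilde\partial=\alpha\pi\partial$ with a constant $\alpha\neq0$. Now $\tilde\partial-\alpha\partial$ is an endomorphism of $D$, and by (6.2) all vectors outside $D_1$ are eigenvectors of it. It is scalar by (F5). ∎

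*Proof of Theorem 3.1.* Let $\phi:\mathcal C\to\tilde{\mathcal C}$ be the isomorphism dual to $\Phi$.

**Step 1: $\phi$ sends free points to points.** Suppose not. By (F2), some free point $a$ is sent to a two-dimensional simple submodule $P\subseteq\tilde N$. Since $m\ge2$ and $\dim V\ge3$, there is a free line $\ell$ not containing $a$. Put $\Pi=\ell\vee a$. By (F1),
$$\phi\Pi=\phi\ell\oplus P.$$

We first show that $\Pi$ is a plane. Let $\ell_0$ be a free line with $a\subset\ell_0\subseteq\Pi$. Then $P\subsetneq\phi\ell_0\subseteq\phi\ell\oplus P$, so $\phi\ell_0\cap\phi\ell\ne0$. Hence $\ell_0\cap\ell\neq0$ and $\ell_0\subseteq\ell+a$. Thus every vector of $\Pi$ outside the proper subspace $\Pi\cap(D+a)$ lies in $\ell+a$. It follows that $\Pi=\ell+a$ and $\dim(\Pi\cap D)\le1$.

On $P$, the map $\tilde\partial$ commutes with a linear map $j$ satisfying $j^2=-I$. So $\sigma=I_{\phi\ell}\oplus j$ is an automorphism of the triple on $\phi\Pi$. Then $\theta=\phi^{-1}\sigma\phi$ is an automorphism of $[0,\Pi]$. It satisfies $\theta^4=\mathrm{id}$ and fixes $a$ and every point of $\ell$.

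All atoms of $[0,\Pi]$ are points, so $\theta$ sends free points to points and free lines to lines. By Lemma 6.1 it is induced on them by a linear map, which we may scale to be $R=I_\ell\oplus cI_a$ with $c\in\mathbb R$. Since $\theta^4=\mathrm{id}$, the map $R^4$ fixes all but finitely many points. Therefore $c^4=1$, and so $R^2=I$.

Choose a line $\ell'\ne\ell$ in $\Pi$, not containing $a$, such that $\ell'$ and $R\ell'$ are free. Then $\theta^2\ell'=\ell'$, so $\phi\ell'$ is invariant under $\sigma^2=I\oplus(-I)$. Consequently
$$\phi\ell'=(\phi\ell'\cap\phi\ell)\oplus(\phi\ell'\cap P).$$
The last summand is $\phi(\ell'\cap a)=0$. This gives $\ell'\subseteq\ell$, a contradiction.

**Step 2: construction of a linear map.** If $\ell$ is a free line, then $[0,\phi\ell]$ has length 2 and its atoms are points by Step 1. So $\phi\ell$ is a line by (F4).

Fix a free line $\ell$. Lemma 6.1 applies to every plane containing $\ell$, closed or not. Scale the resulting linear maps so that they agree on $\ell$. Together they define a map $L:V\to\tilde V$ which is linear and injective on each of these planes, and
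$$\phi\langle x\rangle=\langle Lx\rangle\qquad\text{for }x\notin D.\tag{6.3}$$

Let $x\notin\ell$, $x'\in V$ and $\delta=L(x+x')-Lx-Lx'$. For $(w,w')$ in a dense subset of $\ell^2$, the vectors $x+w$ and $x'+w'$ span a free line. Indeed, their wedge product modulo $D$ is a polynomial in $(w,w')$ with nonzero leading part. The image of this line contains $Lx+Lw$, $Lx'+Lw'$ and $L(x+x')+Lw+Lw'$. Hence
$$\delta\wedge(Lx+Lw)\wedge(Lx'+Lw')=0,$$
and $\delta=0$ by Lemma 6.2. Additivity for $x\in\ell$ is immediate. Thus $L$ is linear and injective.

**Step 3: $L$ is onto.** If $\tilde m\ge2$, Steps 1 and 2 apply to $\phi^{-1}$ and give $\dim\tilde V\le\dim V$.

If $\tilde m\le1$, then $D'=LV\cap\tilde D$ has codimension at most 1 in $LV$, whereas $LD$ has codimension at least 2. So $D'$ is spanned by $D'\setminus LD$. By (6.3) these vectors span closed points, so they are eigenvectors of $\tilde\partial$. Therefore $\tilde\partial D'\subseteq D'$, and $LV$ is closed. It contains the images of all free points, whose join is $\tilde V$. Hence $LV=\tilde V$.

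**Step 4: $L$ induces $\phi$.** Let $W$ be closed. By (6.3), $W$ and $L^{-1}\phi W$ contain the same vectors outside $D$. If $W\not\subseteq D$, these vectors span both spaces, so $\phi W=LW$. If $W\subseteq D$, take distinct points $a_1,a_2$ of a free line. Then $W=(W+a_1)\cap(W+a_2)$, and the previous case applies to both terms by (F1).

By (F5), formula (6.3) determines $L$ up to a scalar. This proves (i) with $S=(L^\top)^{-1}$.

If $|\varepsilon|>0$, Lemma 6.3 shows that $L$ is an isomorphism from $(V,D,\alpha\partial+\beta I)$ onto $(\tilde V,\tilde D,\tilde\partial)$. The first of these is the triple of $\Delta^{\alpha,\beta}$, which proves (ii). ∎

### 6.3. Proof of Proposition 4.2

Call $N$ *elementary* if it is annihilated by an irreducible polynomial. This includes $N=0$.

If $m=0$, then $\mathcal C=\mathrm{Sub}\,N$ is modular. In case (E1), all subspaces are closed. In case (E3), $\mathcal C$ has length 2 and continuum many atoms, as does the subspace lattice of $\mathbb R^2$.

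Whenever $\varepsilon=(0)$, the closed subspaces are
$$N'\quad\text{and}\quad\langle e_1+y\rangle+N',\qquad N'\in\mathrm{Sub}\,N,\ y\in N,\tag{6.4}$$
and those of the second kind correspond to the cosets $y+N'$. In case (E2), $N$ is a complex vector space and its submodules are its complex subspaces. So (6.4) lists the subspaces at infinity and the affine subspaces of the projective space of $\mathbb C\oplus N$. Subspace lattices are modular and self-dual, so the descriptions of $\mathrm{Inv}(\Delta)$ follow.

Conversely, let $\mathcal C$ be modular and $m\ge1$. For $v\notin D$ and $0\ne d\in D$, the join $W$ of the atoms $\langle v\rangle$ and $\langle v+d\rangle$ has length 2. By (F4) applied to $W$, either $W=\langle v,d\rangle$ or $W\cap D$ is a two-dimensional simple submodule.

Suppose that $\partial d\notin D$ for some $d$. For this $d$ the second alternative is impossible, so $v\in\langle d,\partial d\rangle$ for every $v\notin D$. Hence $V=\langle d,\partial d\rangle$, which is (E3).

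Otherwise $D=N$, and every nonzero $d$ lies in a simple submodule, namely $W\cap D$. So $N$ is elementary. We are in case (E1) or (E2), unless $m\ge2$ and $N$ has a two-dimensional simple submodule $P$. In that situation, take a free line $\ell$ and let $\ell'$ be the graph of a linear isomorphism $\ell\to P$. Then $\ell'$ is free, $\ell\cap\ell'=0$ and $\ell\vee\ell'=\ell+P$. Modularity gives $[0,\ell']\cong[\ell,\ell+P]$. This is impossible, because the first interval is infinite and the second has two elements. ∎

### 6.4. Proof of Theorem 4.4

Let $\mathcal O_p$ be the completion of $\mathbb R[s]$ at a monic irreducible $p$. As a real algebra it is $\mathbb R[[\zeta]]$ or $\mathbb C[[\zeta]]$, according as $\deg p$ is 1 or 2. The primary components of $N$ are $N_p\cong\bigoplus_{k\in\rho_J(p)}\mathcal O_p/(\zeta^k)$, and $\mathrm{Sub}\,N=\prod_p\mathrm{Sub}\,N_p$. The first lemma below is standard (compare [3]). The second is a variant of the descriptions of conditioned invariant subspaces in [6, 8].

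**Lemma 6.4.** *An isomorphism $\mathrm{Sub}\,N\to\mathrm{Sub}\,\tilde N$ sends each nonzero $N_p$ to some $\tilde N_{\tilde p}$, and $\rho_J(p)=\rho_{\tilde J}(\tilde p)$.*

*Proof.* Two distinct simple submodules are isomorphic exactly when their sum contains a third. The component $N_p$ is the largest submodule whose simple submodules all lie in one given isomorphism class. Each term of its socle series is the join of the elements covering the previous term. The lengths of the successive quotients form the partition conjugate to $\rho_J(p)$. ∎

For $m=1$, put $X=\mathbb R[s]\oplus N\supset V$. For a submodule $G\subseteq X$, let $q_G$ be the monic or zero generator of its projection to $\mathbb R[s]$.

**Lemma 6.5.** *If $m=1$, then $G\mapsto G\cap V$ is an order isomorphism from the set of submodules with $q_G=0$ or $\deg q_G\le\varepsilon_1$ onto $\mathcal C$.*

*Proof.* The space $G\cap V$ is closed. If $q_G\neq0$, then $G=\mathbb R[s]w\oplus(G\cap N)$ for some $w=(q_G,y)\in V$. So $G\cap V$ generates $G$, and this is trivially true for $q_G=0$ as well. Hence the map is an order embedding.

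Let $W\not\subseteq D$ be closed. The normal form (6.1) of its triple gives $W=\mathbb R[s]_{\le k}w\oplus N'$, where $N'\in\mathrm{Sub}\,N$ and $s^kw\in V\setminus D$. The polynomial part of $w$ then has degree $\varepsilon_1-k$, so $W=(\mathbb R[s]w\oplus N')\cap V$. ∎

In particular,
$$[G\cap V,V]\cong\mathrm{Sub}(X/G)\qquad\text{if }q_G\ne0.\tag{6.5}$$

*Proof of Theorem 4.4.*

**Step 1: one of the DAEs, say $\Delta$, has at least two inputs.** If $|\varepsilon|>0$, apply Theorem 3.1 and Remark 2.1.

Let $|\varepsilon|=0$. As $\Delta$ is nonexceptional, $\partial$ is not scalar and $\dim V\ge3$. By Theorem 3.1 and Lemma 6.3, a lattice isomorphism is induced by a linear isomorphism sending $D=N$ to $\tilde D$. So $\tilde m=m$, and $\tilde D$ is closed, that is, $|\tilde\varepsilon|=0$. The dimensions of simple submodules are preserved, so Lemma 6.4 gives $J\approx_1\tilde J$.

Conversely, if $J\approx_1\tilde J$, the algebra isomorphisms $\mathcal O_p\cong\mathcal O_{\tilde p}$ give a real linear isomorphism $N\to\tilde N$ that matches the submodules. Any extension to a linear isomorphism $V\to\tilde V$ matches the closed subspaces, because here $W$ is closed exactly when $W\cap N$ is a submodule.

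From now on $m,\tilde m\le1$. By Proposition 4.2, isomorphic lattices force $m=\tilde m$.

**Step 2: $m=0$.** If $\rho_J(p)$ has $g$ entries, then $\mathrm{Sub}(\mathrm{soc}\,N_p)$ is the subspace lattice of $(\mathbb R[s]/(p))^g$. Necessity follows from Lemma 6.4 and (A2).

For sufficiency it is enough to show that $\mathrm{Sub}\big(\mathcal O/(\zeta^k)\oplus\mathcal O/(\zeta^{k'})\big)$, for $k\ge k'\ge0$, is the same lattice for $\mathcal O=\mathbb R[[\zeta]]$ and $\mathcal O=\mathbb C[[\zeta]]$. It consists of the submodules of $\mathcal O^2$ that contain $\zeta^k\mathcal O\oplus\zeta^{k'}\mathcal O$. By (A3), it is determined by the number $k+k'$ and a tree with two marked vertices at distance $k-k'$. For both rings every vertex has continuum many neighbours, so the marked trees are isomorphic.

**Step 3: $m=1$, sufficiency.** Let $\varepsilon_1>0$ and $J\approx_1\tilde J$. Extend $p\mapsto\tilde p$ to a degree-preserving permutation of all monic irreducible polynomials.

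By Lemma 6.5, the map $G\mapsto(\mathcal O_p\otimes G)_p$ identifies $\mathcal C$ with the set of families of submodules $G_p\subseteq X_p:=\mathcal O_p\oplus N_p$, ordered componentwise, of the following two kinds:

- $G_p\subseteq N_p$ for all $p$;
- each $G_p$ projects onto $\zeta^{k_p}\mathcal O_p$, and $\sum_pk_p\deg p\le\varepsilon_1$.

For the second kind, $G_p=X_p$ for almost all $p$, and $G$ is recovered as the kernel of the surjection $X\to\bigoplus_p X_p/G_p$. The isomorphisms $\mathcal O_p\cong\mathcal O_{\tilde p}$, with compatible isomorphisms $N_p\cong\tilde N_{\tilde p}$, carry this description of $\mathcal C$ to that of $\tilde{\mathcal C}$.

Taking $\tilde\Delta=\Delta$, every permutation of the real numbers that fixes the real eigenvalues of $J$ gives an automorphism. It permutes the submodules $(s-\lambda)\mathbb R[s]\oplus N$ accordingly, which justifies Remark 3.3.

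Now let $\varepsilon_1=0$ and $J\approx_2\tilde J$. By (6.4), it suffices to find a bijection $\gamma:N\to\tilde N$ and an isomorphism $\psi:\mathrm{Sub}\,N\to\mathrm{Sub}\,\tilde N$ such that $\gamma(y+N')=\gamma(y)+\psi N'$ for all $y$ and $N'$. We construct them on each primary component. If $\deg p=\deg\tilde p$, use $\mathcal O_p\cong\mathcal O_{\tilde p}$. Otherwise the two components are $\mathbb R[\zeta]/(\zeta^k)$ and $\mathbb C[\zeta]/(\zeta^k)$, and we apply a bijection between $\mathbb R$ and $\mathbb C$ to each coefficient.

**Step 4: $m=1$, recovery of $\varepsilon_1$ and of the lists $\rho_J(p)$.** Let $\phi:\mathcal C\to\tilde{\mathcal C}$ be an isomorphism. Write $\nu(q)$ for the number of irreducible factors of $q$, with multiplicity.

A maximal chain in $\mathcal C$ starts with a composition series of some $N'\subseteq N$. By (F2) and (F3), its next term corresponds to a submodule $G$ with $G\cap N=N'$ and $\deg q_G=\varepsilon_1$. By (6.5), it ends with a composition series of $X/G$. Its length is therefore $\mathrm{len}\,N+1+\nu(q_G)$, and every monic polynomial of degree $\varepsilon_1$ occurs as $q_G$. So $\mathcal C$ has length $\mathrm{len}\,N+1+\varepsilon_1$, and it is graded if and only if $\varepsilon_1\le1$.

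Call a lattice *projective* if it is isomorphic to the subspace lattice of some $\mathbb R^k$ or $\mathbb C^k$. The lattice $\mathrm{Sub}\,N$ is projective exactly when $N$ is elementary. We can now locate $N$ in two ways.

- If $\varepsilon_1\ge2$, then $N$ is the largest $W$ for which $[W,V]$ is not graded, by (F3) and (6.5). If $\varepsilon_1\le1$, there is no such $W$.
- If $N$ is not elementary, it is the largest $W$ for which $[0,W]$ is modular but not projective. Indeed, for $W\not\subseteq N$, modular implies projective by Proposition 4.2. If $N$ is elementary, there is no such $W$.

So if $\varepsilon_1\ge2$ or $N$ is not elementary, then $\phi N=\tilde N$. Comparing the lengths of $[N,V]$ and $[\tilde N,\tilde V]$ gives $\varepsilon_1=\tilde\varepsilon_1$, and Lemma 6.4 gives a bijection $p\mapsto\tilde p$ with equal lists.

In the remaining case, $\varepsilon_1,\tilde\varepsilon_1\le1$ and both $N$ and $\tilde N$ are elementary. Since the DAEs are nonexceptional, $\varepsilon_1=\tilde\varepsilon_1=1$ and $N,\tilde N\neq0$. The lengths of $N$ and $\tilde N$ then agree, so again the lists are equal.

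**Step 5: $m=1$, recovery of the degrees.** Let $\varepsilon_1=0$, so that $\phi N=\tilde N$. A free point $a$ goes to a free point, and $a+\mathrm{soc}\,N_p$ goes to $\phi a+\mathrm{soc}\,\tilde N_{\tilde p}$. Suppose $\rho_J(p)$ has $g$ entries. By Proposition 4.2, the intervals below these two elements are the subspace lattices of $(g+1)$-dimensional spaces over $\mathbb R[s]/(p)$ and $\mathbb R[s]/(\tilde p)$. If $g\ge2$, then $\deg p=\deg\tilde p$ by (A2). Thus $J\approx_2\tilde J$.

Let $\varepsilon_1\ge1$, and choose $N'\subset N$ with $N/N'\cong\mathbb R[s]/(p)$. We claim that $\phi N'\subset\tilde N$, with quotient $\mathbb R[s]/(\tilde p)$. If $\phi N=\tilde N$, this holds because $\phi N'$ is a maximal submodule not containing $\tilde N_{\tilde p}$. In the remaining case of Step 4 we have $\varepsilon_1=1$. By Proposition 4.2 and (6.5), the proper submodules of $N$ are then exactly the $W$ with $[W,V]$ not modular, and the claim follows again.

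Passing to $[N',V]$, we may assume $N=\mathbb R[s]/(p)$ and $\tilde N=\mathbb R[s]/(\tilde p)$. We count the atoms $W$ for which $[W,V]$ is nondistributive of length $\varepsilon_1+1$. The atom $N$ is one of them, because an infinite lattice of finite length is not distributive.

Every other atom comes from $G=\mathbb R[s](q,y)$ with $\deg q=\varepsilon_1$. The lattice $\mathrm{Sub}(X/G)$ has length $1+\nu(q)$. It is nondistributive exactly when $X/G$ is not cyclic, that is, when $p\mid q$ and $y=0$. So a second such atom exists if and only if $p$ divides a product of $\varepsilon_1$ linear factors, that is, $\deg p=1$. Hence $\deg p=\deg\tilde p$, and $J\approx_1\tilde J$. ∎

### 6.5. Proof of Theorem 5.1

Restricting to $\mathscr R^*$, we may assume $N=0$. Then $V\subset\mathbb K^m$, where $\mathbb K=\mathbb R(s)$. We do the same for $\tilde\Delta$. A *flat* is a subspace $V\cap Z$, where $Z$ is a $\mathbb K$-subspace of $\mathbb K^m$.

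**Step 1: the annihilators of controllability subspaces are the flats.** This is a dual form of the polynomial description in [12]. A flat $W=V\cap Z$ is closed, and $V/W$ embeds in $\mathbb K^m/Z$ with $\partial$ acting as $s$. So the normal form of $V/W$ has no module part.

Conversely, let $W$ be closed and suppose that $V/W$ has no module part. Its normal form gives a real linear map $g:V\to\mathbb K^{m'}$ with kernel $W$ and $g(s^je_i)=s^jg(e_i)$. So $g$ is the restriction of a $\mathbb K$-linear map, and $W$ is a flat.

The height of a flat in the lattice of flats is the dimension of its $\mathbb K$-span. In particular, the lattice has length $m$. For $m\le1$ it is a chain, and for $m=2$ it has continuum many atoms. This proves (i). The "if" part of (ii) is clear from (2.1).

**Step 2: a linear map.** Let $m\ge3$ and let $\phi$ be an isomorphism of the lattices of flats, so that $\tilde m=m$. For $0\neq x\in V$, let $f(x)$ be the $\mathbb K$-span of $\phi(V\cap\mathbb Kx)$. Heights of joins are preserved, so
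$$\dim_{\mathbb K}\sum_if(x_i)=\dim_{\mathbb K}\sum_i\mathbb Kx_i.\tag{6.6}$$

Put $\ell=\langle e_1,e_2\rangle$, and let $h(x)$ be the constant term of the third entry of $x$. If $h(x)>0$, then independence over $\mathbb R$ and over $\mathbb K$ coincide in the plane $\ell+\langle x\rangle$. By (6.6) and (A2), $f$ is induced on this plane by a map that is semilinear for some field homomorphism $\mathbb R\to\mathbb K$.

This homomorphism is the inclusion. Indeed, the image of a positive number has roots of all orders, so it is a constant, and $\mathbb R$ has no field endomorphism other than the identity.

The maps for different planes agree on $\ell$ up to factors in $\mathbb K$, as one sees by evaluating at $e_1$, $e_2$ and $e_1+e_2$. Scale them to agree on $\ell$, and call the resulting map $L$. Suppose $h(x),h(x')>0$ and $w,w'\in\ell$. Applying (6.6) to $x+w$, $x'+w'$ and their sum gives the hypothesis of Lemma 6.2 for $\delta=L(x+x')-Lx-Lx'$. So $L$ is additive and positively homogeneous on the half-space $h>0$. It extends from there to a real linear map $L:V\to\mathbb K^m$, with $f(x)=\mathbb KLx$ whenever $h(x)>0$.

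**Step 3: $f(z)=\mathbb KLz$ for every $z\ne0$.** The $\mathbb K$-span of $LV$ has dimension at least 3. So we can choose $x$ with
$$h(x)>0,\qquad h(x+z)>0,\qquad x\notin\mathbb Kz,\qquad Lx\notin f(z)+\mathbb KLz.$$
Apply (6.6) to $x$, $x+z$ and $z$. It shows that $Lx$ and $Lz$ are independent and that $f(z)\subseteq\mathbb KLx+\mathbb KLz$. The last condition on $x$ now forces $f(z)=\mathbb KLz$. In particular, $L$ is injective.

**Step 4: after scaling, $LV=\tilde V$.** Multiply $L$ by an element of $\mathbb K$ so that the entries of all the vectors $Lx$, taken together, are polynomials without a common factor. For $\lambda\in\mathbb C$, evaluation gives a linear map $L_\lambda:V\otimes\mathbb C\to\mathbb C^m$. Each $L_\lambda$ is nonzero, and all but finitely many have rank at least 2. Hence $\bigcup_\lambda\ker L_\lambda$ has complex dimension less than $\dim V$. So, for real $x$ outside a proper algebraic subset, the entries of $Lx$ are coprime.

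For such an $x$, the space $f(x)=\mathbb KLx$ contains a nonzero vector $r\,Lx\in\tilde V$. By coprimality, $r$ is a polynomial. Thus $Lx$ also satisfies the degree bounds that define $\tilde V$. These $x$ span $V$, so $LV\subseteq\tilde V$. By symmetry $\dim V=\dim\tilde V$, and $L$ is an isomorphism onto $\tilde V$. Step 3 gives $\phi W=LW$ for every flat $W$, so $(L^\top)^{-1}$ induces the given isomorphism on $\mathrm{Con}(\Delta)$.

**Step 5: the indices.** A flat of height $k$ projects injectively to some $k$ coordinates of $\mathbb K^m$. Its real dimension is therefore at most $\sum_{i\le k}(\varepsilon_i+1)$, and the flat generated by $e_1,\dots,e_k$ attains this bound. Since $\phi$ preserves heights and real dimensions, $\varepsilon=\tilde\varepsilon$. ∎

## 7. Conclusion

We have classified real linear DAEs by their abstract lattices of invariant subspaces. With at least two inputs and a nonzero column index, the lattice determines the internal dynamics up to a linear change of time and an exponential weight. In all other cases it retains only discrete data. The smaller lattice of controllability subspaces determines the column indices once there are at least three inputs.

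## Appendix

**(A1) Von Staudt's theorem.** *An injective map between real projective lines that preserves harmonic quadruples is projective.*

To see this, normalize the map $f$ to fix $0,1,\infty$. The harmonic quadruples $(x,y;\frac{x+y}2,\infty)$ show that $f$ is additive, and the quadruples $(x,-x;1,x^2)$ show that $f(x^2)=f(x)^2$. So $f$ is increasing and fixes $\mathbb Q$. Hence it is the identity.

**(A2) The fundamental theorem of projective geometry** [5]. *Let $f$ be an injective map from a projective space over a field $\Bbbk$ to a projective space over a field $\mathbb K$. Suppose that $f$ sends collinear points to collinear points and that its image is not contained in a line. Then $f$ is induced by a map that is semilinear for a field homomorphism $\Bbbk\to\mathbb K$.*

In particular, the subspace lattices of $\mathbb C^g$ and $\mathbb R^g$ are not isomorphic for $g\ge3$.

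**(A3) The tree of a discrete valuation ring** [11, Chapter II, §1.1]. Let $\mathcal O=\Bbbk[[\zeta]]$. The homothety classes $[G]$ of the submodules $G\subseteq\mathcal O^2$ of finite colength $c(G)$ are the vertices of a tree. The neighbours of each vertex are parametrized by the projective line over $\Bbbk$. If $G$ has the basis $\zeta^if_1,\zeta^jf_2$, where $f_1,f_2$ is a basis of $G'$ and $i,j\in\mathbb Z$, then $\operatorname{dist}([G],[G'])=|i-j|$ and $c(G)-c(G')=i+j$.

Consequently, $G\mapsto([G],c(G))$ is a bijection onto the pairs $(v,c)$ for which $c-\operatorname{dist}(v,[\mathcal O^2])$ is even and nonnegative, and
$$G\subseteq G'\iff\operatorname{dist}([G],[G'])\le c(G)-c(G').$$
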